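# Limits of random approximations in portfolio optimization with a shortfall constraint – lower bounds for any number of assets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately the efficient set of the Markowitz model with a shortfall constraint and no short sales can be approximated from $n$ independent observations of $p$ returns. The returns are assumed to be log-concave, with bounded moments, a risk that cannot be diversified away, a concave portfolio quantile and a Slater margin. The error is measured by a distance that quantifies order semicontinuity. Up to factors logarithmic in $n$ and $p$, the smallest worst-case error of any procedure is $\min\{p^{1/4}n^{-1/2},\,n^{-2/5}\}$, whereas that of the surrogate problem based on the empirical measure is $\min\{p^{1/4}n^{-1/2},\,n^{-1/3}\}$. The empirical surrogate is thus optimal up to about $n^{2/5}$ assets. Beyond this number it misses the optimal rate, even for normal returns.

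**Keywords:** multiobjective programming, Markowitz model, probabilistic constraints, order semicontinuity, minimax lower bounds

## 1. Introduction

An investor who does not know the distribution of the returns has to compute efficient portfolios from a sample. Vogel (1999) gave conditions under which the efficient sets of such random surrogate problems approach the true one, and applied them to the Markowitz model with a shortfall constraint. Her statements are qualitative, and the number $p$ of assets is fixed. In practice $p$ may well exceed the sample size $n$. We therefore ask how far these statements can be strengthened to error bounds in $n$ and $p$, and whether another procedure could do better.

Quantitative results for probabilistic constraints were obtained by Henrion and Römisch (2004) and Luedtke and Ahmed (2008), and confidence sets for efficient points by Vogel (2017). These results concern a fixed dimension or need a sample size that grows at least linearly with it. In our model, the usual uniform bound over all half-spaces gives the error $(p/n)^{1/2}$. Without the shortfall constraint, high dimension is harmful if short sales are allowed (El Karoui, 2010), but it costs only logarithmic factors if they are excluded (Fan et al., 2012). The latter argument does not apply to the discontinuous integrand of the shortfall constraint. Margin bounds for convex combinations (Schapire et al., 1998, Koltchinskii and Panchenko, 2002) can be adapted to it and lead to the rate $n^{-1/4}$.

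We determine the exact exponents for a class of log-concave distributions. Its definition (Definition 2.1) makes the assumptions of Vogel (1999) uniform in $p$ and requires the portfolio quantile to be concave. Up to logarithmic factors, the worst-case errors are as follows.

| | $p\le n^{2/5}$ | $n^{2/5}\le p\le n^{2/3}$ | $p\ge n^{2/3}$ |
|---|---|---|---|
| empirical surrogate | $p^{1/4}n^{-1/2}$ | $p^{1/4}n^{-1/2}$ | $n^{-1/3}$ |
| best possible procedure | $p^{1/4}n^{-1/2}$ | $n^{-2/5}$ | $n^{-2/5}$ |

The upper bounds require $\log p$ to be at most a small power of $n$. Our main result is the lower bound in the second row. For $p\ge n^{2/5}$ it is attained by smoothing the constraint. Peña-Ordieres et al. (2020) studied such smoothing and observed numerically that it improves out-of-sample behaviour.

The exponents $1/3$ and $2/5$ are familiar for the *location* of a minimizer of a discontinuous or a smoothed criterion (Kim and Pollard, 1990, Horowitz, 1992, and, for sparse minimizers, Feng et al., 2019). Here they concern objective *values*, whose rate for fixed $p$ is $n^{-1/2}$ up to logarithms. They are caused by the number of assets, and no sparsity is assumed.

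Two known techniques enter the proofs. The upper bounds use Maurey's random sparsification, as in Schapire et al. (1998) and Zhang (2002). The main lower bound uses priors with matching moments (Lepski et al., 1999, Juditsky and Nemirovski, 2002, Cai and Low, 2011), built from Chebyshev polynomials as in Wu and Yang (2019).

Section 2 introduces the model, and Section 3 contains the upper bounds. Section 4 gives the lower bound for arbitrary procedures, and Section 5 the lower bound for the empirical surrogate. Conclusions follow in Section 6.

## 2. Mathematical model

Fix a target $\alpha>0$ and a level $\eta\in(1/2,1)$, and put $\beta=1-\eta$. Let $n,p\ge2$ and
$$X=\{x\in R^p_+:\textstyle\sum_i x^i\le1\},\qquad \Delta=\{x\in R^p_+:\sum_i x^i=1\}.$$
The vector $\rho$ of returns has distribution $P_o$, a log-concave density and covariance matrix $B$. Let $F(x,\cdot)$ be the distribution function of $x^T\rho$ and $q(x)$ its $\beta$-quantile. The function $q$ is continuous and positively homogeneous. The true problem is to minimize $\mathbf f_o(x)=(-x^TE\rho,\ x^TBx)$ over
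$$\Gamma_o=\{x\in X:P(x^T\rho\ge\alpha)\ge\eta\}=\{x\in X:q(x)\ge\alpha\}.$$
Its set of efficient points is denoted by $E_o\subset R^2$.

**DEFINITION 2.1** *For fixed $K\ge1$, the class $\mathcal P_p$ consists of the distributions with a log-concave density on $R^p$ such that*

i) *the expected returns $E\rho^i$ are pairwise different and lie in $(0,K]$,*

ii) *$K^{-2}\le x^TBx\le K^2$ for all $x\in\Delta$,*

iii) *$q$ is concave on $R^p_+$,*

iv) *$q(x_o)\ge\alpha+1/K$ for some $x_o\in\Delta$.*

The lower bound in ii) says that some risk, for instance that of a market factor, cannot be diversified away.

Condition iii) makes $\Gamma_o$ convex. It holds whenever the density is symmetric about its mean. Indeed, if $\xi$ has an even log-concave density and $\eta>1/2$, then $\{x:P(x^T\xi\ge-1)\ge\eta\}$ is convex (Lagoa et al., 2005, see also Bobkov, 2010). For $\xi=\rho-E\rho$ the gauge of this set is $x^TE\rho-q(x)$. All distributions used in our lower bounds are symmetric.

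Let $\rho_1,\dots,\rho_n$ be independent copies of $\rho$, with empirical measure $P_n$, sample mean $\bar\rho_n$ and sample covariance matrix $B_n$. Put $\mathbf f_n(x)=(-x^T\bar\rho_n,\ x^TB_nx)$. Let $\Psi_0(u)=1\{u>0\}$, and for $h>0$ let $\Psi_h$ be the distribution function of the uniform law on $[-h,h]$. Define
$$F_{n,h}(x,y)=\frac1n\sum_{j=1}^n\Psi_h(y-x^T\rho_j),$$
$$\Gamma_{n,h}=\{tx:\ x\in\Delta,\ 0<t\le1,\ F_{n,h}(x,\alpha/t)\le\beta\},$$
and let $E_{n,h}$ be the set of efficient points of $\mathbf f_n(\Gamma_{n,h})$. The case $h=0$ is the empirical surrogate of Vogel (1999). All these constraint sets are compact, so every attainable objective vector is bounded below by an efficient one.

**DEFINITION 2.2** *With $\mathbf 1=(1,1)^T$, the order distance of $A,A'\subset R^2$ is*
$$d(A,A')=\inf\{\epsilon\ge0:\ A+\epsilon\mathbf 1\subset A'+R^2_+,\ \ A'+\epsilon\mathbf 1\subset A+R^2_+\}.$$

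If $d(E_n,E_o)\to0$, then $(E_n)$ is both an order upper and an order lower approximation to $E_o$ in the sense of Vogel (1999). Since $d$ does not exceed the Hausdorff distance, our lower bounds hold for that distance too. The largest expected return $e(A)=-\inf_{y\in A}y^1$ and the smallest variance $v(A)=\inf_{y\in A}y^2$ satisfy
$$|e(A)-e(E_o)|\le d(A,E_o),\qquad |v(A)-v(E_o)|\le d(A,E_o).\tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha,\eta,K$ and may change from line to line. The Euclidean norm is $|\cdot|$, and
$$\ell=\log(np),\qquad r_I=\min\{p^{1/4}n^{-1/2},n^{-1/3}\},\qquad r_*=\min\{p^{1/4}n^{-1/2},n^{-2/5}\}.$$

A real log-concave variable $Y$ with variance $\sigma^2$ has a density bounded by $1/\sigma$, and $P(|Y-EY|>t\sigma)\le \exp(1-t)$ (Lovász and Vempala, 2007). We need the following consequence.

**LEMMA 2.1** *There is a constant $c_0>0$ with the following property. For $P_o\in\mathcal P_p$ and $x\in\Delta$, the density of $x^T\rho$ is at most $K$. On $[q(x)-c_0,q(x)+c_0]$ it is at least $c_0$ and has Lipschitz constant at most $1/c_0$.*

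**Proof.** The density $g$ of $x^T\rho$ is log-concave, and ii) gives $(\sqrt{12}K)^{-1}\le\sup g\le K$. Write $F=F(x,\cdot)$. The positive function $I=g\circ F^{-1}$ is concave on $(0,1)$, because $I'=(\log g)'\circ F^{-1}$. Hence $I\ge c$ and $|I'|\le C$ on $[\beta/2,3\beta/2]$. Since $F$ is $K$-Lipschitz and $g=I\circ F$, the assertion follows. ■

The following normal model will be used twice. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\zeta=\Phi^{-1}(\eta)$ and $\mu=\alpha+2\zeta+2$. Set
$$\rho^i=\mu_i+M+Z^i,\qquad i=1,\dots,p,\tag{2}$$
where $M,Z^1,\dots,Z^p$ are independent standard normal variables and the $\mu_i\in[\mu-1/n,\mu]$ are pairwise different. On $\Delta$ we have $x^TBx=1+|x|^2$ and $\alpha+1\le q(x)\le\mu-\zeta$. So (2) belongs to $\mathcal P_p$ if $K$ is large enough in terms of $\alpha$ and $\eta$.

## 3. Rates of the surrogate problems

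**THEOREM 3.1** *Let $P_o\in\mathcal P_p$, and let either*

i) *$h=0$ and $r=r_I$, or*

ii) *$h=n^{-1/5}$ and $r=n^{-2/5}$.*

*If $\ell^5r\le c$, then $d(E_{n,h},E_o)\le C\ell^5r$ with probability at least $1-n^{-2}$.*

Choosing i) for $p\le n^{2/5}$ and ii) otherwise gives the error $C\ell^5r_*$. We prepare the proof with two lemmas. By the tail bound above there is $R_0=C\ell$ such that $P(\|\rho\|_\infty>R_0)\le n^{-5}$.

**LEMMA 3.1** *Let $P_o\in\mathcal P_p$. With probability at least $1-n^{-2}/2$ we have $\|\rho_j\|_\infty\le R_0$ for all $j$ and*
$$\sup_{x\in X}\|\mathbf f_n(x)-\mathbf f_o(x)\|_\infty\le C\ell^{5/2}n^{-1/2}.$$

**Proof.** The first assertion fails with probability at most $n^{-4}$. Multiply the variables $\rho^i$ and $\rho^i\rho^k$ by $1\{\|\rho\|_\infty\le R_0\}$. As the fourth moments are bounded, this changes their means by at most $C/n$. Hoeffding's inequality and a union bound show that, with the required probability, all entries of $\bar\rho_n-E\rho$ and $B_n-B$ have modulus at most $C\ell^{5/2}n^{-1/2}$. Finally, $\|x\|_1\le1$ on $X$. ■

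By Chebyshev's inequality, $|q|+c_0\le A$ on $\Delta$ for a constant $A$. Put $F_h(x,y)=E\Psi_h(y-x^T\rho)$.

**LEMMA 3.2** *Let $P_o,h,r$ be as in Theorem 3.1. Outside an event of probability at most $n^{-2}/2$, the condition $\max_j\|\rho_j\|_\infty\le R_0$ implies*
$$\sup_{x\in\Delta,\ |y|\le A}|F_{n,h}(x,y)-F_h(x,y)|\le C\ell^5r .$$

**Proof.** Both functions increase in $y$, and $F_h$ is $K$-Lipschitz in $y$. It therefore suffices to consider $y$ in a grid of at most $Cn$ points with mesh at most $1/n$.

Put $N(\epsilon)=\min\{\epsilon^{-2},p\}$, $w=\max\{h,r\}$ and $\omega(\epsilon)=\min\{1,\epsilon/h\}$, with $\omega=1$ if $h=0$. Then
$$|\Psi_h(u)-\Psi_h(u')|\le\omega(\epsilon)\,1\{|u|\le h+\epsilon\}\qquad\text{if }|u-u'|\le\epsilon.\tag{3}$$
For $r/2\le\epsilon\le1$ we have
$$\omega(\epsilon)^2(h+\epsilon)N(\epsilon)\le2nr^2,\quad \omega(\epsilon)N(\epsilon)\le4nr,\quad N(w)\le nw,\quad \omega(r)w=r.\tag{4}$$
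To check (4) in case i) with $p\le n^{2/3}$, use $\epsilon N(\epsilon)\le\sqrt p=nr^2$ and $p\le nr$. In case i) with $p>n^{2/3}$, use $N(\epsilon)\le\epsilon^{-2}$ and $nr^3=1$. In case ii), use $N(\epsilon)\le\epsilon^{-2}$, $\omega(\epsilon)^2(h+\epsilon)\le2\epsilon^2/h$ and $nr^2h=1$.

*Nets.* Let $\epsilon_l=2^{-l}$, and define $J'\le J$ by $\epsilon_J\in(r/2,r]$ and $\epsilon_{J'}\in(w/2,w]$. For $0\le l\le J$ let $X_l$ consist of the points of $\Delta$ whose coordinates are multiples of $1/k_l$, where $k_l=\lceil C\ell^3\epsilon_l^{-2}\rceil$. This set has at most $\min\{p^{k_l},(k_l+1)^p\}$ elements. Since $r\ge n^{-1/2}$,
$$\log\#X_l\le C\ell^4N(\epsilon_l).\tag{5}$$

If $\max_j\|\rho_j\|_\infty\le R_0$, then every $x\in\Delta$ has an approximation $x_l\in X_l$ with
$$\max_j|(x-x_l)^T\rho_j|\le\epsilon_l,\qquad P_o\{z:|(x-x_l)^Tz|>\epsilon_l\}\le1/n.\tag{6}$$
To see this, let $x_l$ be the average of $k_l$ unit vectors drawn independently with probabilities $x^i$. For fixed $z$ with $\|z\|_\infty\le R_0$, Hoeffding's inequality bounds the probability of $|(x-x_l)^Tz|>\epsilon_l$ by $2\exp(-k_l\epsilon_l^2/(2R_0^2))\le n^{-3}$. The first part of (6) thus fails with probability at most $n^{-2}$. By Markov's inequality, the second fails with probability at most $2n^{-2}$. Hence some realization satisfies both.

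*Finitely many deviations.* Write $\xi_{x,y}(z)=\Psi_h(y-x^Tz)$. For $x'\in X_l$, $x''\in X_{l-1}$ and $y$ in the grid, consider the nonrandom function
$$g(z)=(\xi_{x',y}(z)-\xi_{x'',y}(z))\,1\{|(x'-x'')^Tz|\le3\epsilon_l\}.$$
By (3) and Lemma 2.1, $\|g\|_\infty\le3\omega(\epsilon_l)$ and $P_og^2\le C\omega(\epsilon_l)^2(h+\epsilon_l)$. Bernstein's inequality gives
$$|(P_n-P_o)g|\le(2tP_og^2/n)^{1/2}+2t\|g\|_\infty/n$$
with probability at least $1-2\exp(-t)$. We take $t=C\ell^4N(\epsilon_l)$ with $C$ large. We apply the same inequality on level $0$ to the functions $\xi_{x',y}$, and on level $J'$ to indicators of bands. By (4), (5) and a union bound, the following hold simultaneously for all grid points $y$, with probability at least $1-n^{-2}/2$:

a) $|(P_n-P_o)g|\le C\ell^4r$ for all the above $g$ and $1\le l\le J$;

b) $|(P_n-P_o)\xi_{x',y}|\le C\ell^4r$ for all $x'\in X_0$;

c) $P_n\{z:|x'^Tz-y|\le3w\}\le C\ell^4w$ for all $x'\in X_{J'}$.

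*Chaining.* Given $x\in\Delta$, choose the $x_l$ as in (6) and write
$$\xi_{x,y}=\xi_{x_0,y}+\sum_{l=1}^J(\xi_{x_l,y}-\xi_{x_{l-1},y})+(\xi_{x,y}-\xi_{x_J,y}).$$
The first term is covered by b). Each of the $J\le C\ell$ summands agrees with one of the functions $g$ on the whole sample, and also outside a set of $P_o$-measure at most $2/n$. By a), its deviation is at most $C\ell^4r$.

By (3) and (6), the modulus of the last term is at most $\omega(r)1\{|x_{J'}^Tz-y|\le3w\}$ on the sample. By c) and (4), its $P_n$-mean is at most $C\ell^4r$. Its $P_o$-mean is at most $4Kw\,\omega(r)+1/n\le Cr$. Adding these bounds proves the lemma. ■

**Proof of Theorem 3.1.** Suppose that the conclusions of both lemmas hold. For $h>0$, $F_h(x,y)$ is the average of $F(x,\cdot)$ over $[y-h,y+h]$, and we may assume $h\le c_0/2$. Lemma 2.1 then gives $|F_h(x,y)-F(x,y)|\le Ch^2\le Cr$ for $|y-q(x)|\le c_0/2$. By the lower bound on the density, a suitable $\epsilon=C\ell^5r$ satisfies
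$$F_{n,h}(x,q(x)-\epsilon)<\beta<F_{n,h}(x,q(x)+\epsilon)\qquad\text{for all }x\in\Delta .$$
Put $\Gamma(y)=\{x\in X:q(x)\ge y\}$. By homogeneity, both $\Gamma_{n,h}$ and $\Gamma_o$ lie between $\Gamma(\alpha+\epsilon)$ and $\Gamma(\alpha-\epsilon)$.

We may assume $2K\epsilon\le1$. If $x\in\Gamma(\alpha-\epsilon)$, then $x'=(1-2K\epsilon)x+2K\epsilon x_o$ belongs to $\Gamma(\alpha+\epsilon)$, by iii) and iv) of Definition 2.1. So each point of either constraint set is within $\|\cdot\|_1$-distance $4K\epsilon$ of the other set. The components of $\mathbf f_o$ are $2K^2$-Lipschitz on $X$ in this norm. With Lemma 3.1 we obtain $d(\mathbf f_n(\Gamma_{n,h}),\mathbf f_o(\Gamma_o))\le C\epsilon$. Passing to the efficient points does not change $d$. ■

For normal $P_o\in\mathcal P_p$, the parametric surrogate of Vogel (1999) replaces $q(x)$ by $x^T\bar\rho_n-\zeta(x^TB_nx)^{1/2}$. Lemma 3.1 and the last paragraph of the proof bound its error by $C\ell^{5/2}n^{-1/2}$, once this quantity is small. We show next that no procedure achieves this on the whole class.

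## 4. A lower bound for all procedures

A *procedure* assigns to each sample a set $\hat E_n\subset R^2$, in such a way that $e(\hat E_n)$ and $d(\hat E_n,E_o)$ are measurable. It may use $\alpha$, $\eta$ and $K$.

**THEOREM 4.1** *Let $K$ be sufficiently large in terms of $\alpha$ and $\eta$. There are $c>0$ and $n_0$, depending only on $\alpha,\eta,K$, such that for all $n\ge n_0$, all $p\ge2$ and every procedure,*
$$\sup_{P_o\in\mathcal P_p}P\Big(d(\hat E_n,E_o)\ge \frac{c\,r_*}{(\log n)^4}\Big)\ge\frac13 .$$
*This remains true if only symmetric distributions are admitted.*

In the construction, each asset gains or loses a small amount when the market factor lies in a narrow window around its $\beta$-quantile. Only observations in this window and its mirror image carry information about these amounts. A portfolio of many gaining assets has so little individual noise that its quantile rises by the order of the whole gain. Log-concavity is preserved by placing a slight bend of the factor's log-density in the same window.

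### 4.1. A family of log-concave distributions

Put $L=\log n$ and $m=\min\{p-1,\lfloor n^{2/5}\rfloor\}$. We assume $m\ge L^9$ and treat the other case at the end. All statements refer to sufficiently large $n$, uniformly in $p$. Define
$$\delta=\frac{L^4}{\sqrt m},\qquad \tau=\frac1{4\sqrt{n\delta}}=\frac{m^{1/4}}{4L^2\sqrt n},\qquad \theta=\frac{\tau m}{L^{5/2}},\qquad D=\lceil L\rceil,\qquad\gamma=\frac{\tau}{D^2}.$$
Then
$$\delta\to0,\quad n\delta\to\infty,\quad \tau/\delta\to0,\quad \tau\sqrt m\le1,\quad\theta\le1,\quad \theta/m=o(\gamma),\quad \gamma\ge cr_*/L^4.\tag{7}$$

Let $H(u)$ equal $0$ for $u\le-\delta$, $(u+\delta)^2/(4\delta)$ for $|u|\le\delta$, and $u$ for $u\ge\delta$. For $a\in[0,1]$ let the factor $M$ have the density $g$ on $[-1,1]$ that is proportional to $\exp(-\theta H(|u|-a))$. Then $1/6\le g\le3/2$, and $g$ is $2\theta$-Lipschitz on $[-1,1]$.

The probability $P(M\le-a)$ is continuous in $a$ and passes from $1/2$ to $0$. We fix $a$ with
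$$P(M\le-a)=\beta.$$
The bounds on $g$ keep $a$ away from $0$ and $1$ by an amount that depends only on $\eta$.

Fix a smooth even function $\psi_0:R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put
$$\psi(u)=\psi_0((u+a)/\delta)-\psi_0((u-a)/\delta).$$
This function is odd, and $u\psi(u)\le0$.

For $b\in[-\tau,\tau]^m\times\{0\}^{p-1-m}$, let $\tilde Q_b$ be the law of $(M,Z)$, where $Z-b\psi(M)$ is a standard normal vector in $R^{p-1}$ independent of $M$. Let $Q_b$ be $\tilde Q_b$ conditioned on $|b^TZ|\le L|b|$. Since $|b|\le1$, the total variation distance satisfies
$$\mathrm{TV}(Q_b,\tilde Q_b)\le2\Phi(1-L)\le n^{-2}.\tag{8}$$

Choose pairwise different $\mu_i\in[\alpha+5a/4-1/n,\ \alpha+5a/4]$. Let $P_b$ be the law under $Q_b$ of
$$\rho^i=\mu_i+M+Z^i\quad(i<p),\qquad \rho^p=\alpha+7a/4+2M.$$
The law $Q_b$ is symmetric about the origin, so all $P_b$ are symmetric about the same mean.

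For $x\in\Delta$ put
$$\lambda=1-x^p,\qquad w=(x^1,\dots,x^{p-1})^T/(2-\lambda),\qquad Y_w=M+w^TZ.$$
Then $x^T\rho=x^TE\rho+(2-\lambda)Y_w$. Let $q_w$ be the $\beta$-quantile of $Y_w$ under $Q_b$, and let $e_*=\alpha+3a/2$. For some $\iota=\iota(x)\in[0,1/n]$,
$$x^TE\rho=e_*-\tfrac a2(\lambda-\tfrac12)-\iota,\qquad q(x)=\alpha+\tfrac a2(\lambda-\tfrac12)-\iota+(2-\lambda)(q_w+a).\tag{9}$$
Under $\tilde Q_b$ we have
$$Y_w=M+\kappa\psi(M)+sG,\qquad\kappa=w^Tb,\quad s=|w|,\tag{10}$$
where $G$ is standard normal and independent of $M$. Here $|\kappa|\le\tau$ and $s\le1$.

**LEMMA 4.1** *If $K$ is sufficiently large in terms of $\alpha$ and $\eta$, then every $P_b$ belongs to $\mathcal P_p$.*

**Proof.** On the convex set $\{|u|<1,\ |b^Tz|\le L|b|\}$, the density of $Q_b$ is proportional to $\exp(-U)$, where
$$U(u,z)=\theta H(|u|-a)+\tfrac12|z-b\psi(u)|^2 .$$
The function $U$ is $C^1$ and piecewise $C^2$. Its second derivative in the direction $(\dot u,\dot z)$ is
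$$\big[\theta H''(|u|-a)-\psi''(u)\,b^T(z-b\psi(u))\big]\dot u^2+|\dot z-b\psi'(u)\dot u|^2 .$$
The bracket is nonnegative where $\psi''(u)=0$. Elsewhere $H''(|u|-a)=1/(2\delta)$, and
$$|\psi''(u)\,b^T(z-b\psi(u))|\le\frac{C(L+1)\tau\sqrt m}{\delta^2}=\frac{C(L+1)}{L^{3/2}}\cdot\frac\theta\delta\le\frac{\theta}{2\delta}.$$
Thus $U$ is convex. Since $(M,Z)\mapsto\rho$ is an affine bijection, $P_b$ has a symmetric log-concave density. This gives iii), and i) is clear.

By (10), the second moment of $Y_w$ under $\tilde Q_b$ lies between two positive absolute constants, and its fourth moment is bounded. By (8), conditioning changes the second moment by $O(1/n)$. This proves ii).

For iv), let $x$ be uniform on the first $m$ assets. Then $\lambda=1$, and $Y_w-M\to0$ in probability, uniformly in $b$. Since $g\ge1/6$, we get $q_w+a\to0$. So (9) gives $q(x)\ge\alpha+a/8$. ■

### 4.2. The largest expected return

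Let $e_b$ be the value of $e(E_o)$ under $P_b$, that is, the maximum of $x^TE\rho$ over $\Gamma_o$.

**LEMMA 4.2**

i) *If $b\le0$, then $e_b\le e_*+\gamma/100$.*

ii) *If at least $m/4$ coordinates of $b$ equal $\gamma$, then $e_b\ge e_*+\gamma/20$.*

**Proof.** i) Let $x\in\Delta$. In (10) we have $\kappa\le0$, so $|M+\kappa\psi(M)|\ge|M|$. For a symmetric unimodal variable $V$, the probability $P(|V+t|\ge a)$ is nondecreasing in $|t|$. We apply this first to $V=sG$ and then to $V=M$, and obtain
$$\tilde Q_b(Y_w\le-a)=\tfrac12\tilde Q_b(|Y_w|\ge a)\ge\tfrac12P(|M+sG|\ge a)\ge\tfrac12P(|M|\ge a)=\beta .$$
By (8) and Lemma 2.1, $q_w+a\le Cn^{-2}$.

If $tx\in\Gamma_o$ with $0<t\le1$, then $q(x)\ge\alpha$. Adding the two identities in (9) therefore gives
$$tx^TE\rho\le x^TE\rho\le e_*+Cn^{-2}\le e_*+\gamma/100.$$

ii) Take $\lambda=1/2-\gamma/(8a)$. Spread the weight $\lambda$ uniformly over the assets with $b^i=\gamma$, and put the rest on asset $p$. In (10) we then have $\gamma/4\le\kappa\le\gamma$ and $s\le2/\sqrt m=2\delta/L^4$. The event $\mathcal E=\{|sG|\le\delta/4\}$ has probability at least $1-n^{-2}$, and $\kappa<\delta/6$ by (7).

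On $\mathcal E$, the inequality $Y_w\le-a+\kappa/2$ implies $M\le-a-\kappa/2-sG$. Indeed, the two inequalities coincide if $|M+a|\le\delta/2$. The second holds automatically if $M<-a-\delta/2$, and the first is impossible if $M>-a+\delta/2$.

Let $F_M$ be the distribution function of $M$. We expand it at $-a-\kappa/2$. The linear term drops out by the symmetry of $G$, so
$$\begin{aligned}\tilde Q_b(Y_w\le-a+\kappa/2)&\le E[F_M(-a-\kappa/2-sG);\mathcal E]+n^{-2}\\&\le F_M(-a-\kappa/2)+\theta s^2+n^{-2}\\&\le\beta-\kappa/12+4\theta/m+n^{-2}.\end{aligned}$$
By (7) and (8), the same event has $Q_b$-probability less than $\beta$. Thus $q_w+a\ge\gamma/8$. Now (9) yields
$$q(x)\ge\alpha-\gamma/16-1/n+\gamma/8\ge\alpha,\qquad x^TE\rho\ge e_*+\gamma/16-1/n\ge e_*+\gamma/20.\quad ■$$

### 4.3. Two mixtures that cannot be distinguished

**LEMMA 4.3** *There are probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,1]$ whose moments agree up to order $D$, and such that $\nu_1(\{D^{-2}\})\ge2/5$.*

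**Proof.** Let $T_D$ be the Chebyshev polynomial of degree $D$. Put $t_*=D^{-2}$ and $t_i=(\cos(i\pi/D)-1)/2$ for $0\le i\le D$. Lagrange interpolation gives numbers $c_i$ with $\Pi(t_*)=\sum_ic_i\Pi(t_i)$ for all polynomials $\Pi$ of degree at most $D$. In particular $\sum_ic_i=1$.

Since $t_*>t_0>\dots>t_D$, the sign of $c_i$ is $(-1)^i=T_D(1+2t_i)$. Hence
$$\sum_i|c_i|=T_D(1+2D^{-2})\le T_D(\cosh(2/D))=\cosh2<4 .$$
Consider the measure with masses $c_i^+$ at the $t_i$, and the measure with masses $c_i^-$ at the $t_i$ and mass $1$ at $t_*$. Their moments agree up to order $D$, and their common total mass is less than $5/2$. Normalizing them gives $\nu_0$ and $\nu_1$. ■

**Proof of Theorem 4.1.** Suppose first that $m\ge L^9$. For $k\in\{0,1\}$, draw $b^1/\tau,\dots,b^m/\tau$ independently from $\nu_k$, and then draw the sample from $P_b$. Lemma 4.2 i) always applies for $k=0$. Lemma 4.2 ii) applies with probability tending to one for $k=1$.

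We claim that the two laws of the sample have total variation distance $o(1)$. By (8), we may replace the sample by $n$ observations $(M_j,Z_j)$ from $\tilde Q_b$, at a total cost of $2/n$. The law of $(M_j)_j$ is then the same for both $k$.

Put $u=\tau(\psi(M_j))_j\in R^n$. We have $P(\psi(M)\ne0)\le6\delta$ and $\tau^2=1/(16n\delta)$. Chebyshev's inequality therefore shows that $|u|\le1$ with probability tending to one. Condition on such values of $(M_j)_j$.

The vectors $(Z^i_j)_j$, $i<p$, are now independent. For $i>m$ their law does not depend on $k$. For $i\le m$ their density with respect to the standard normal law on $R^n$ is
$$\Lambda_k(z)=\int\exp(tu^Tz-t^2|u|^2/2)\,\nu_k(dt).$$
With $\nu=\nu_1-\nu_0$, the squared $L^2$-norm of $\Lambda_1-\Lambda_0$ under that law equals
$$\iint \exp(tt'|u|^2)\,\nu(dt)\nu(dt')=\sum_{l>D}\frac{|u|^{2l}}{l!}\Big(\int t^l\,\nu(dt)\Big)^2\le\frac4{D!}.$$
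So the conditional total variation distance is at most $m/\sqrt{D!}$. This tends to zero because $m\le n$ and $D\ge\log n$, and the claim follows.

Now decide for $k=1$ if $e(\hat E_n)>e_*+3\gamma/100$, and for $k=0$ otherwise. The two error probabilities of this test add up to at least $1-o(1)$. By (1), whenever the relevant part of Lemma 4.2 applies, an error forces $d(\hat E_n,E_o)\ge\gamma/50$. This event therefore has probability at least $1/2-o(1)$ under some $P_b$. Lemma 4.1 and (7) give the assertion.

Finally let $m<L^9$. For large $n$ this implies $p\le L^9+1$, so $r_*/L^4\le n^{-1/2}$. Compare model (2) with the model in which $M$ is shifted by $1/(4\sqrt n)$. Both belong to $\mathcal P_p$, and their samples have total variation distance at most $1/10$. In both models all of $\Delta$ is feasible, so the values of $e(E_o)$ differ by $1/(4\sqrt n)$. The same testing argument completes the proof. ■

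## 5. The empirical surrogate under normal returns

For $p$ much larger than $n^{2/5}$, the rate $r_I$ is worse than $r_*$. The next theorem shows that this loss really occurs. The empirical constraint admits portfolios that are fitted to the observations near the critical quantile.

**THEOREM 5.1** *Let the returns follow model (2), and let $p=p_n$ satisfy $p_n/n^{2/5}\to\infty$. Then, with probability tending to one,*
$$d(E_{n,0},E_o)\ \ge\ v(E_o)-v(E_{n,0})\ \ge\ c\,r_I .$$

**Proof.** If $x\in\Delta$ and $tx\in\Gamma_o$, then $t\ge\alpha/(\mu-\zeta)$ and $x^TBx\ge1$. Hence
$$v(E_o)\ge\alpha^2/(\mu-\zeta)^2.\tag{11}$$

Put $k=\lfloor\min\{p,n^{2/3}\}/2\rfloor$, $s=k^{-1/2}$ and, in this section, $\gamma=\tfrac12(ns)^{-1/2}$. Then
$$cr_I\le\gamma\le s,\qquad s^2=o(\gamma),\qquad(\log n)^{5/2}n^{-1/2}=o(\gamma).$$

Let $\mathcal J=\{j:|M_j+\zeta|\le s\}$ and $N=\#\mathcal J$. Since $cs\le P(|M+\zeta|\le s)\le0.8s$ and $ns\to\infty$, we have $1\le N\le ns$ with probability tending to one. Let $u\in R^n$ be the indicator vector of $\mathcal J$ divided by $\sqrt N$, or a fixed unit vector if $N=0$. Define the scores $T_i=\sum_ju_jZ^i_j$, which are independent standard normal variables.

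From each pair of assets $\{2i-1,2i\}$, $i\le k$, select the one with the larger score. Let $\hat x$ be uniform on the $k$ selected assets. Their mean score $\bar T$ tends in probability to $E\max\{T_1,T_2\}=\pi^{-1/2}>1/2$.

Given $(M_j)_j$, the components of the vectors $(Z^i_j)_j$ orthogonal to $u$ are independent of the scores, and hence of the selection. With an additional independent standard normal variable $V$ we can therefore write
$$(\hat x^TZ_j)_j=(\bar T-sV)\,u+s\,(G_j)_j ,$$
where $(G_j)_j$ is a standard normal vector independent of $(M_j)_j$. With probability tending to one, $(\bar T-sV)/\sqrt N\ge\gamma$. In that case, for all $j$,
$$\hat x^T\rho_j\ge\mu-1/n+Y_j,\qquad Y_j=M_j+\gamma1\{|M_j+\zeta|\le s\}+sG_j .$$

The $Y_j$ are independent and identically distributed. Put $c_1=\varphi(\zeta+1)\varphi(2)$ and $y=-\zeta+c_1\gamma$. Then
$$P(Y_1<y)=\Phi\big(y/\sqrt{1+s^2}\big)-P\big(|M_1+\zeta|\le s,\ y-\gamma\le M_1+sG_1<y\big).$$
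The first term is at most $\beta+c_1\gamma+\zeta s^2$. In the second term, given $M_1$, the variable $G_1$ has to lie in a subinterval of $[-2,2]$ of length $\gamma/s$. This term is therefore at least $2s\varphi(\zeta+1)\cdot\varphi(2)\gamma/s=2c_1\gamma$.

It follows that $P(Y_1<y)\le\beta-c_1\gamma/2$ for large $n$. Since $\gamma\sqrt n\to\infty$, fewer than $\beta n$ of the $Y_j$ lie below $y$, with probability tending to one. Hence $t\hat x\in\Gamma_{n,0}$ for
$$t=\frac{\alpha}{\mu-\zeta+c_1\gamma-1/n}\le1 .$$

Lemma 3.1, applied to the first $2k$ assets, gives $\hat x^TB_n\hat x\le1+s^2+o(\gamma)=1+o(\gamma)$ with probability tending to one. Thus
$$v(E_{n,0})\le t^2(1+o(\gamma))\le\alpha^2/(\mu-\zeta)^2-c\gamma .$$
Together with (11) and (1), this proves the theorem. ■

For $p\le n^{2/5}\log n$ we have $r_I\le r_*(\log n)^{1/4}$, and Theorem 4.1 applies to $E_{n,0}$ as to any other procedure. For larger $p$, Theorem 5.1 applies. So the rate in Theorem 3.1 i) is sharp up to logarithmic factors over its whole range.

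## 6. Conclusions

On the class $\mathcal P_p$, the order convergence of efficient sets can be given a rate that survives when there are far more assets than observations. The shortfall constraint limits this rate. Up to logarithmic factors, accuracy $\epsilon$ requires
$$\min\{\sqrt p\,\epsilon^{-2},\ \epsilon^{-5/2}\}$$
observations in the worst case, and this number suffices. The empirical surrogate needs $\min\{\sqrt p\,\epsilon^{-2},\ \epsilon^{-3}\}$ observations. Without the constraint, or with returns known to be normal, $\epsilon^{-2}$ observations are enough.

The lower bounds hold for every larger class of distributions, in particular for the quasi-concave ones considered by Vogel (1999). The upper bounds use log-concavity, the uniform lower bound on the variance and, in the last step only, the concavity of the quantile. We have not determined the exact logarithmic factors, and our results concern the efficient points rather than the location of the efficient portfolios.
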